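\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\title{A Shorter and Sharper Proof That Nesterov's Method\\ Approximates Its Continuous-Time Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
Nesterov's accelerated gradient method (NAG) is a standard tool in machine learning, and its limit for small step size is a differential equation that is singular at time zero. Feng and Gao proved that NAG with step size $h^2$ approximates this equation with error $\mathcal{O}(h\ln\frac1h)$. In this work we obtain their theorem from a single scalar recursion. We measure the truncation error in position and velocity, where the singular term cancels exactly, so no matrix products or harmonic sums have to be estimated. The same argument gives the better bound $\mathcal{O}(h)$ with an explicit constant. We also show that this order is optimal and that no third derivative of the solution is needed.
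\end{abstract}

\section{Introduction}
Many tasks in statistics and machine learning lead to the problem
\[
\min_{x\in\mathbb{R}^d}F(x),
\]
with $F$ convex and $\nabla F$ Lipschitz. The accelerated gradient method (NAG) of \citet{nes} improves the rate $\mathcal{O}(n^{-1})$ of gradient descent on this problem to $\mathcal{O}(n^{-2})$. Given $x_0$, $x_1$ and a step size $s=h^2$, it computes, for $n\geq1$,
\begin{align}\label{nes}
\begin{split}
&y_n=x_n+\frac{n-3}{n}(x_n-x_{n-1}),\\
&x_{n+1}=y_n-h^2\nabla F(y_n).
\end{split}
\end{align}

\citet{su} identified the limit of NAG as $h\to0$ with the solution of
\begin{equation}\label{ode}
\ddot{x}+\frac{3}{t}\dot{x}+\nabla F(x)=0,\qquad \dot x(0)=0.
\end{equation}
Because $3/t$ is unbounded, their proof passes through a smoothed equation and its Euler scheme, and their theorem states no rate. \citet[Lemma 6.7]{wang} obtained the rate $\mathcal{O}(h\ln\frac1h)$ for the momentum coefficient $\frac{n-1}{n+2}$. \citet{bg} proved first-order approximation for a related family of methods, starting from a positive time and so avoiding the singularity. In numerical analysis, \citet{hw} developed a general theory of explicit Runge--Kutta schemes for equations with a $1/t$ singularity.

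Our subject is the approximation theorem of \citet[Theorem 2]{fg}, which motivates their stabilized accelerated gradient method. It assumes that $\nabla F$ is Lipschitz, that $x(t)$ has a continuous third derivative, and that $x_0=x(0)$ and $x_1=x(h)$. It concludes that, for fixed $t$ and $n=t/h$,
\begin{equation}\label{old}
\|x_n-x(t)\|=\mathcal{O}\left(h\ln\frac1h\right).
\end{equation}
Their proof inserts three consecutive values of $x(t)$ into (\ref{nes}). The resulting truncation error contains a singular term of size $h^2/n$, and it is propagated by products of $2\times2$ matrices whose norms can grow like $n$.

We give a proof in which neither difficulty arises. We compare the discrete velocity $(x_n-x_{n-1})/h$ with the derivative $\dot x(nh)$ itself. At time $t=nh$ the damping $3h/t$ of the equation equals the damping $3/n$ of the method, and the two cancel. What remains is the textbook convergence proof for Euler's method, and it yields (\ref{old}) without the logarithm.

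Section \ref{s2} states the results and compares the argument with earlier ones, and Section \ref{s3} is a short discussion. The whole proof of (\ref{old}) is in Appendices \ref{a1} and \ref{a2}. Appendices \ref{a3} and \ref{a4} prove two complements.

\section{The exact order of Nesterov's method as an approximation of the limit equation}\label{s2}
Throughout, $\nabla F$ is $L$-Lipschitz and $x\in C^1[0,\infty)\cap C^2(0,\infty)$ solves (\ref{ode}). For convex $F$ there is exactly one such solution for each $x(0)$ \citep[Theorem 1]{su}. We make no other use of convexity. Fix $T>0$ and let $K$ be a constant such that, on $(0,T]$,
\begin{equation}\label{K}
\|\dot x\|\leq K,\qquad\|\ddot x\|\leq K,\qquad \ddot x\text{ is $K$-Lipschitz}.
\end{equation}
Under the hypothesis of \citet{fg}, any bound for the first three derivatives of $x$ on $[0,T]$ will do.

Put
\[
t_n=nh,\qquad a_n=\frac{n-3}{n},\qquad v_n=\frac{x_n-x_{n-1}}{h}.
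\]
Note that $a_1=-2$ and $|a_n|\leq1$ for $n\geq2$. In this notation (\ref{nes}) reads
\begin{equation}\label{sys}
v_{n+1}=a_nv_n-h\nabla F(x_n+ha_nv_n),\qquad x_{n+1}=x_n+hv_{n+1}.
\end{equation}

\subsection{Truncation error}
Write $X_n=x(t_n)$ and $V_n=\dot x(t_n)$. The truncation errors $\rho_n$ and $\sigma_n$ are the amounts by which these exact values fail to satisfy (\ref{sys}):
\begin{equation}\label{rn}
V_{n+1}=a_nV_n-h\nabla F(X_n+ha_nV_n)+\rho_n,\qquad X_{n+1}=X_n+hV_{n+1}+\sigma_n.
\end{equation}
They obey one bound for all $n$, including the steps next to the singularity.

\begin{theo}\label{trun}
If $n\geq1$ and $t_{n+1}\leq T$, then
\[
\|\rho_n\|+\|\sigma_n\|\leq(1+2L)Kh^2.
\]
\end{theo}

\subsection{Approximation theorem}
At most $T/h$ such errors accumulate before time $T$, which leads to the main result.

\begin{theo}\label{conv}
Let $0<h\leq1$, let $x_0=x(0)$, and let $x_1=x(h)$ or $x_1=x_0$. Then for all $n$ with $nh\leq T$,
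\[
\|x_n-x(nh)\|\leq K\bigl(3+(1+2L)T\bigr)\exp\bigl((1+L)T\bigr)\,h.
\]
\end{theo}

Taking $T=t$ gives (\ref{old}). The bound is moreover uniform on $[0,T]$ and covers the usual initialization $x_1=x_0$.

The next two statements are not needed for (\ref{old}). The first removes the assumption of a third derivative, and the second shows that the order in Theorem \ref{conv} is optimal.

\begin{prop}\label{reg}
A constant $K$ satisfying (\ref{K}) exists for every $T>0$, with no further assumption on $x$.
\end{prop}

\begin{prop}\label{sharp}
With either initialization in Theorem \ref{conv}, uniformly for $0<t=nh\leq1$,
\[
x_n-x(t)=-\frac{th}{8}\nabla F(x_0)+\mathcal{O}(t^2h+h^2).
\]
Hence, if $\nabla F(x_0)\neq0$, the error at each sufficiently small fixed $t>0$ has order exactly $h$.
\end{prop}

The four statements are proved, in order, in Appendices \ref{a1}--\ref{a4}.

The ingredients of our argument are familiar. Discrete velocities are already used by \citet{su} and \citet{wang}, and \citet{mj} interpret NAG as a semi-implicit Euler scheme. The passage from consistency to convergence, which \citet{fg} also follow, is the classical one for Euler's method; see for example \citet{gh}. Our observation is that, with the truncation error (\ref{rn}), this classical argument works directly from the first step, despite the singularity. It needs no auxiliary scheme, no bound on products of transition matrices and no a priori bound on the iterates.

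\begin{rmk}
The truncation error of \citet{fg} amounts to taking $V_n=(X_n-X_{n-1})/h$. This differs from $\dot x(t_n)$ by about $-\frac h2\ddot x(t_n)$, and the damping multiplies the difference by $3/n$. Summing these terms over $n$ produces the logarithm in (\ref{old}).
\end{rmk}

\section{Discussion}\label{s3}
We have shown that NAG is a first-order approximation of (\ref{ode}) on every interval $[0,T]$, and in general no better. Two properties of the momentum coefficient carry the proof. The identity $a_n=1-3h/t_n$ gives consistency, and the inequality $|a_n|\leq1$ for $n\geq2$ gives stability. The unbounded coefficient $3/t$ therefore never enters a Lipschitz constant.

Like (\ref{old}), our estimate concerns bounded time intervals. Its constant grows exponentially with $T$, so it does not transfer the long-time decay of $F(x(t))$ to the iterates at a fixed step size. We have not treated the stabilized method of \citet{fg}, and it would be interesting to find an equally direct bound for its global error.

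\appendix

\section{Proof of Theorem \ref{trun}}\label{a1}
Theorem \ref{trun}. If $n\geq1$ and $t_{n+1}\leq T$, then $\|\rho_n\|+\|\sigma_n\|\leq(1+2L)Kh^2$.
\begin{proof}
Since $a_n=1-3h/t_n$, equation (\ref{ode}) at time $t_n$ gives the exact identity
\[
a_nV_n=V_n+h\ddot x(t_n)+h\nabla F(X_n).
\]
Therefore
\[
\rho_n=\bigl[V_{n+1}-V_n-h\ddot x(t_n)\bigr]+h\bigl[\nabla F(X_n+ha_nV_n)-\nabla F(X_n)\bigr].
\]
By Taylor's formula and (\ref{K}), the first term has norm at most $Kh^2/2$, and so does $\sigma_n=X_{n+1}-X_n-hV_{n+1}$. The second term has norm at most $Lh^2\|a_nV_n\|\leq2LKh^2$.
\end{proof}

\section{Proof of Theorem \ref{conv}}\label{a2}
Theorem \ref{conv}. Let $0<h\leq1$, let $x_0=x(0)$, and let $x_1=x(h)$ or $x_1=x_0$. Then for $nh\leq T$,
\[
\|x_n-x(nh)\|\leq K\bigl(3+(1+2L)T\bigr)\exp\bigl((1+L)T\bigr)\,h.
\]
\begin{proof}
The case $n=0$ is trivial. For $n\geq1$ set
\[
e_n=X_n-x_n,\qquad u_n=V_n-v_n,\qquad E_n=\|e_n\|+\|a_nu_n\|.
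\]
Suppose $t_{n+1}\leq T$ and subtract (\ref{sys}) from (\ref{rn}). The arguments of the two gradients differ by $e_n+ha_nu_n$, which has norm at most $E_n$. Hence
\begin{equation}\label{err}
\|u_{n+1}\|\leq\|a_nu_n\|+LhE_n+\|\rho_n\|,\qquad
\|e_{n+1}\|\leq\|e_n\|+h\|u_{n+1}\|+\|\sigma_n\|.
\end{equation}
Using $|a_{n+1}|\leq1$, (\ref{err}) and Theorem \ref{trun}, we obtain
\begin{align*}
E_{n+1}&\leq\|e_n\|+(1+h)\|u_{n+1}\|+\|\sigma_n\|\\
&\leq(1+h)\bigl((1+Lh)E_n+\|\rho_n\|+\|\sigma_n\|\bigr)\\
&\leq\exp\bigl((1+L)h\bigr)\bigl(E_n+(1+2L)Kh^2\bigr).
\end{align*}
Iterating this inequality at most $T/h$ times gives, for $t_n\leq T$,
\begin{equation}\label{glob}
\|e_n\|\leq E_n\leq\exp\bigl((1+L)T\bigr)\bigl(E_1+(1+2L)KTh\bigr).
\end{equation}
It remains to check that $E_1=\|e_1\|+2\|u_1\|\leq3Kh$. If $x_1=x(h)$, then $e_1=0$, and $\|u_1\|\leq Kh/2$ by Taylor's formula. If $x_1=x_0$, then $\|e_1\|\leq Kh$ and $\|u_1\|=\|\dot x(h)-\dot x(0)\|\leq Kh$.
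\end{proof}

\section{Proof of Proposition \ref{reg}}\label{a3}
Proposition \ref{reg}. A constant $K$ satisfying (\ref{K}) exists for every $T>0$.
\begin{proof}
The continuous function $\dot x$ is bounded on $[0,T]$, so $g(t)=\nabla F(x(t))$ is Lipschitz there. With the standard integrating factor, (\ref{ode}) becomes $(t^3\dot x)'=-t^3g$. Thus $\dot x(t)=-t\int_0^1r^3g(rt)\,\mathrm{d}r$, and (\ref{ode}) gives
\begin{equation}\label{acc}
\ddot x(t)=3\int_0^1r^3g(rt)\,\mathrm{d}r-g(t).
\end{equation}
The right-hand side is bounded and Lipschitz on $[0,T]$ because $g$ is.
\end{proof}

\section{Proof of Proposition \ref{sharp}}\label{a4}
Proposition \ref{sharp}. Uniformly for $0<t=nh\leq1$, we have $x_n-x(t)=-\frac{th}{8}\nabla F(x_0)+\mathcal{O}(t^2h+h^2)$.
\begin{proof}
Take $T=1$. The implied constants below depend only on $K$ and $L$. By (\ref{glob}) we have $E_k=\mathcal{O}(h)$, so (\ref{err}) gives $\|u_{k+1}\|\leq|a_k|\|u_k\|+\mathcal{O}(h^2)$ for $1\leq k<n$. Since $u_1=\mathcal{O}(h)$, it follows that $u_k=\mathcal{O}(h)$ for $k\leq3$. Since $a_3=0$, it also follows that $u_k=\mathcal{O}(kh^2)$ for $k\geq4$. Consequently $h\sum_{k=1}^nu_k=\mathcal{O}(t^2h+h^2)$.

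Now $x_n-x_0=h\sum_{k=1}^n(V_k-u_k)$, and so
\[
x_n-x(t)=\sum_{k=1}^n\int_{t_{k-1}}^{t_k}\bigl(\dot x(t_k)-\dot x(\tau)\bigr)\,\mathrm{d}\tau+\mathcal{O}(t^2h+h^2).
\]
By (\ref{acc}), $\ddot x=-\frac14\nabla F(x_0)+\mathcal{O}(t)$ on $(0,t]$. Each of the $n=t/h$ integrals therefore equals $-\frac{h^2}{8}\nabla F(x_0)+\mathcal{O}(th^2)$, which proves the expansion.

If $C$ is the implied constant in the expansion, then for fixed $t$ and $h=t/n$,
\[
\liminf_{n\to\infty}\frac{\|x_n-x(t)\|}{h}\geq\frac t8\|\nabla F(x_0)\|-Ct^2.
\]
This is positive when $\nabla F(x_0)\neq0$ and $t>0$ is small enough.
\end{proof}

\end{document}
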